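# GAUSSIAN STATE-DEPENDENCE AND THE KAKEYA PROBLEM: A THRESHOLD AT DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Linearly Independent Feature Extraction* (LIFE) reads the dependence of a Gaussian input on a finite state from ratios of moment matrices. We ask how closely such ratios can track Shannon's mutual information $I$. In dimension $d$, no function of LIFE's expected ratio and of the pairwise ratio spectra does so within a factor below $d-1$. Taking the logarithm of the ratio and clustering the states gives a better quantity, the two-part Gaussian code cost $R\ge I$.

We prove that $R\le(1+\varepsilon)I+C_\varepsilon$ holds for every $\varepsilon>0$ and every Gaussian stream in $\mathbb R^d$ **if and only if $d\le3$**. Nothing is assumed about the number of states, their separation, or their condition numbers. The positive half uses the Wang–Zahl Kakeya estimate, and it in turn implies that Kakeya sets in $\mathbb R^3$ have Minkowski dimension three. In dimension four, a factor of at least $4/3$ is lost. In every dimension $R\le 2I+C_d$, and no factor below $2$ works for all $d$. The bounds carry additive constants, so they concern large $I$.

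## 1 INTRODUCTION

A Gaussian stream is an input whose mean and covariance are selected by a discrete state. LIFE embeds each state in a positive definite matrix and measures dependence by the trace of an expected ratio of these matrices. That trace equals the symmetrized Kullback–Leibler information, which bounds Shannon's information from above. Our subject is the accuracy that this spectral description can reach for Shannon's information itself.

The question is geometric. Each state occupies an ellipsoid. Shannon's information compares the volume of the union of these ellipsoids with the volume of one of them. An averaged moment matrix sees only a convex body around them. Comparing unions with convex containers is a Kakeya problem.

**Our contribution** is to turn this picture into sharp bounds, in three parts.

**First, a limit on the trace.** Two streams can have the same expected ratio and the same pairwise ratio spectra while their informations differ by a factor approaching $d-1$. We therefore study the clustered log-spectrum $R$, which lies between $I$ and the trace.

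**Second, exactness up to dimension three.** For $d\le3$, the ratio $R/I$ tends to $1$ as $I\to\infty$, uniformly over all streams. Kakeya estimates lose a small power of the eccentricity of the bodies involved. We remove the dependence on eccentricity by a localization argument.

**Third, the loss in higher dimensions.** A stream concentrated near a quadric loses a factor $4/3$ in dimension four. Streams built from exterior products lose factors tending to $2$. We prove the matching bound $R\le2I+C_d$.

The upper bounds rest on two cited theorems of harmonic analysis, stated in Appendix A. All proofs are in Appendix B.

## 2 A LOGARITHMIC SPECTRUM FOR STATE-DEPENDENCE

Section 2.1 shows what the expected ratio cannot determine. Section 2.2 defines the quantity studied in the rest of the paper.

Logarithms are natural, $h$ is differential entropy, and $H$ is discrete entropy. We write $|W|$ for the volume of a set and $\|A\|$ for the operator norm of a matrix.

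### 2.1 STREAMS AND RATIOS

A *stream* in $\mathbb R^d$ consists of a state $l$ with prior $\pi$ on a finite set $\mathcal L$, and an input
$$x\mid l\sim P_l:=\mathcal N(\mu_l,\Sigma_l),\qquad \Sigma_l\succ0 .$$
The density of $P_l$ is $p_l$. The marginal law of $x$ is $P$, with density $p$. We write $I:=I(x;l)$.

Following LIFE, put
$$\Phi_l:=\begin{bmatrix}\Sigma_l+\mu_l\mu_l^\top&\mu_l\\ \mu_l^\top&1\end{bmatrix},\qquad \Phi:\Phi_l\;:=\;A_l\Phi A_l^\top,$$
where $A_l$ is the matrix of the map $(x,1)\mapsto(\Sigma_l^{-1/2}(x-\mu_l),1)$. The ratio $\Phi:\Phi_l$ has the spectrum of $\Phi_l^{-1}\Phi$. LIFE's measure of dependence is
$$S:=\tfrac12\operatorname{Tr}\big(\mathbb E[\mathbb E[\Phi_l]:\Phi_l]-\mathrm{Id}\big).$$

**Proposition 1** (Limit of the expected ratio). *Let $F$ be any function of the prior, the matrix $\mathbb E[\mathbb E[\Phi_l]:\Phi_l]$, and the spectra of all ratios $\Phi_i:\Phi_j$. If $I\le F\le\kappa I+C$ for all streams in $\mathbb R^d$, where $d\ge2$, then $\kappa\ge d-1$.*

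### 2.2 THE CLUSTERED LOG-SPECTRUM

A *clustering* is a finite-valued random variable $c$ that is independent of $x$ given $l$.

**Definition 1.** The *clustered log-spectrum* of a stream is
$$R:=\inf_c\Big\{I(l;c)+\tfrac12\,\mathbb E\operatorname{Tr}\log\big(\mathbb E[\Phi_l\mid c]:\Phi_l\big)\Big\}.$$

The trivial clustering gives $R\le S$, because $\log t\le t-1$. The next lemma collects the standard coding descriptions of $R$. The letter $Q$ always denotes a nondegenerate Gaussian law.

**Lemma 1.**

1. *$R=\inf\{I(l;c)+\mathbb E\,KL(P_l\|Q_c)\}$, over clusterings $c$ and Gaussians $Q_c$.*
2. *$R=\inf_w\mathbb E\big[-\log\sum_Qw(Q)e^{-KL(P_l\|Q)}\big]$, over finitely supported probability measures $w$.*
3. *$R\ge I$ and $R\ge-\log\sup_Q\mathbb E\,e^{-KL(P_l\|Q)}$.*
4. *$R\le I(l;c)+\mathbb E R_c$ for every clustering, where $R_c$ is computed with the prior $\pi(\cdot\mid c)$.*
5. *$R$ and $I$ are unchanged by invertible affine maps, and by appending an independent standard Gaussian coordinate.*

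**Definition 2.** The *loss factor* $\kappa_d$ is the infimum of those $\kappa$ for which some finite $C$ gives $R\le\kappa I+C$ for all streams in $\mathbb R^d$.

By Lemma 1, $1\le\kappa_1\le\kappa_2\le\cdots$.

## 3 ACCURACY OF THE LOG-SPECTRUM

### 3.1 EXACTNESS UP TO DIMENSION THREE

**Theorem 1** (Exactness). *For every $\varepsilon>0$ there is $C_\varepsilon$ such that every stream in dimension at most three satisfies*
$$I\le R\le(1+\varepsilon)I+C_\varepsilon .$$

Any three linearly independent linear features of a stream form a stream in $\mathbb R^3$. The theorem therefore covers all such feature extractors, with a constant independent of the ambient dimension.

The proof has three steps. The first extends the Wang–Zahl estimate from tubes to weighted boxes. For a finite measure $\nu$ on convex bodies, with total mass $\|\nu\|$, define
$$\Gamma(\nu):=\sup_{W\text{ convex body}}\frac{\nu\{E:E\subset W\}}{|W|}.$$

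**Lemma 2** (Boxes). *Let $\eta,\lambda>0$. Let $\nu$ be a finitely supported measure on congruent rectangular boxes in $\mathbb R^3$, whose shortest and longest sides have ratio $\delta$. If $|U\cap E|\ge\lambda|E|$ for each box $E$, then*
$$|U|\,\Gamma(\nu)\ge C_{\eta,\lambda}^{-1}\,\delta^{\eta}\,\|\nu\| .$$

The second step converts volume into information.

**Lemma 3** (Local estimate). *For $0<\eta<1$, every stream in $\mathbb R^3$ satisfies*
$$R\le(1+\eta)I+\eta\,\mathbb E\|\log\Sigma_l\|+C_\eta .$$

The middle term can be arbitrarily large compared with $I$. The third step controls it through a clustering whose cost is almost entirely recovered. Define
$$D(i,j):=\big\|\log\big(\Sigma_j^{-1/2}\Sigma_i\Sigma_j^{-1/2}\big)\big\| .$$
This is the least $t$ with $e^{-t}\Sigma_j\preceq\Sigma_i\preceq e^t\Sigma_j$, so $D$ is a pseudometric.

**Lemma 4** (Localization). *For every stream in any dimension and every $\beta>0$, there is a clustering $c$ with values in $\mathcal L$ such that*
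$$I(l;c)+I(x;l\mid c)\le I+2\beta(4I+2),\qquad \mathbb E D(l,c)\le(4+\beta^{-1})I+2 .$$

The link with the Kakeya problem also runs in the other direction.

**Proposition 2** (Converse). *Let $d\ge2$. A compact subset of $\mathbb R^d$ containing a unit segment in every direction has lower Minkowski dimension at least $1+(d-1)/\kappa_d$.*

Thus any proof of Theorem 1 also proves the three-dimensional Kakeya conjecture for Minkowski dimension.

### 3.2 A FACTOR OF TWO IN EVERY DIMENSION

**Theorem 2** (Factor two). *For every $d$ there is $C_d$ such that every stream in $\mathbb R^d$ satisfies $R\le2I+C_d$.*

The clustering is built from one auxiliary sample $x$, at a cost of about $I$. Guth's visibility theorem attaches to $x$ an ellipsoid of volume about $1/p(x)$. After a dilation that is bounded on average, this ellipsoid contains that of the true state. Coding with it costs a second $I$.

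## 4 RELATED WORK

**Mixture information.** Haussler & Opper (1997) and Kolchinsky & Tracey (2017) bound $I$ through pairwise divergences. The latter bounds become exact for tight, well-separated clusters. Their upper bound is the choice $w=\pi$ in Lemma 1(2), so it is never smaller than $R$, and Proposition 1 applies to it. Lee (2026) approximates mixture entropy through pairwise overlaps. Mourtada (2023) characterizes the minimax redundancy of Gaussian location families up to universal factors. Our results allow arbitrary covariances and concern the leading constant.

**Two-part codes.** The quantity $R$ is an averaged index of resolvability (Barron & Cover, 1991) with Gaussian codewords. Its distortion term is the Gaussian clustering objective of Davis & Dhillon (2006). Lemma 4 combines the exponential mechanism (McSherry & Talwar, 2007) with a posterior Bhattacharyya inequality of the kind in Haussler & Opper (1997) and Zhang (2006).

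**Kakeya estimates.** Wang & Zahl (2025) proved the tube estimate behind Theorem 1, and their proof also studies unions of planks. Guth (2010) derived from his visibility theorem a "box estimate" for unions of tubes. The proof of Theorem 2 adapts that idea to weighted ellipsoids of arbitrary shapes. Quadrics are a known obstruction to Wolff-type volume bounds in dimension four (Tao, 2005; Guth & Zahl, 2018; Zahl, 2025). Our four-dimensional stream thickens that example anisotropically.

**Noncommutative rank.** The noncommutative rank of a matrix space is at most twice its commutative rank (Fortin & Reutenauer, 2004). Derksen & Makam (2018) used exterior multiplication to show that this factor is sharp. We turn their spaces into streams. The determinant inequality we use for them is the capacity bound for doubly stochastic operators (Gurvits, 2004).

## 5 ANALYTICAL EVALUATION

Two data-generating processes show that Theorem 1 stops at dimension three and that the factor in Theorem 2 is optimal. Both have a scale $0<\rho<1$, and we put $L:=\log(1/\rho)$. The variables $u,\xi,z$ are independent standard Gaussians, and $g:=(1,u)$.

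**DGP-Q** (Quadric). The state is $(m,\gamma)\in[0,1]^2\times[0,1]$. Let $u,\xi\in\mathbb R$ and $z\in\mathbb R^2$, and let $J$ be the rotation of the plane by a right angle. The input is $x=(u,w,y)\in\mathbb R^4$, where
$$w=\langle m,g\rangle+\rho\,\xi,\qquad y=\big(2w-\langle m,g\rangle\big)m+\gamma Jg+\rho^2z .$$

**DGP-W** (Wedge). Let $n\ge1$ and $N:=\binom{2n+1}{n}$. The state is a vector $b\in\Lambda^n\mathbb R^{2n+1}$ with coordinates in $[0,1]^N$. Let $u\in\mathbb R^{2n}$. The input is $x=(u,y)\in\mathbb R^{2n+N}$, where
$$y=g\wedge b+\rho z\in\Lambda^{n+1}\mathbb R^{2n+1}.$$

In both cases, $x$ is a nondegenerate Gaussian given the state.

**Theorem 3** (Lower bounds). *For every $\rho$, each process has a finitely supported prior satisfying the bounds below, with $C$ independent of $\rho$.*

| Process | Dimension | $I$ at most | $R$ at least | Consequence |
|---|---|---|---|---|
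| DGP-Q | $4$ | $3L+C$ | $4L-C$ | $\kappa_4\ge\frac43$ |
| DGP-W | $2n+N$ | $\binom{2n}{n}L+C$ | $NL-C$ | $\kappa_{2n+N}\ge2-\frac1{n+1}$ |

For example, $\kappa_5\ge3/2$ and $\kappa_{14}\ge5/3$. Theorems 1–3 and the monotonicity of $\kappa_d$ give the following.

**Corollary 1.** *$\kappa_d=1$ if and only if $d\le3$. Moreover, $\kappa_d\le2$ for all $d$, and $\kappa_d\to2$ as $d\to\infty$.*

## 6 CONCLUSION AND PERSPECTIVES

With a logarithm and a clustering, ratios of moment matrices recover Shannon's information to first order in dimensions one to three. In every higher dimension they can fail to do so, and the worst-case factor tends to two.

We have not determined $\kappa_d$ for any individual $d\ge4$. By Proposition 2, the value $\kappa_4=4/3$ would imply that Kakeya sets in $\mathbb R^4$ have Minkowski dimension at least $13/4$. We also make no claim that an optimal clustering can be found efficiently.

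# Appendices

## A CITED RESULTS

A $\delta$-tube is the $\delta$-neighborhood of a unit segment. Two such tubes are *essentially distinct* if they share at most half their volume.

**Theorem A** (Wang & Zahl, 2025, Corollary 1.10). *For every $\eta>0$ there is $K$ such that the following holds for all sufficiently small $\delta$. Let $\mathbb T$ be a family of essentially distinct $\delta$-tubes in the unit ball of $\mathbb R^3$. Suppose that every convex set $W$ contains at most $m|W|/|T|$ of them. If $Y(T)\subset T$ and $|Y(T)|\ge\lambda|T|$ for each tube, then*
$$\Big|\bigcup_{T\in\mathbb T}Y(T)\Big|\ge\delta^\eta\lambda^Km^{-1}(\#\mathbb T)\,|T| .$$

**Theorem B** (Guth, 2010, visibility theorem and cylinder estimate). *Let $M$ assign positive integers to finitely many unit lattice cubes $\omega\subset\mathbb R^d$. There is a random nonzero polynomial of degree at most $k\le C_d(\sum_\omega M(\omega))^{1/d}$, with zero set $Z$ and unit normal $\mathbf n$, such that the seminorms*
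$$V_\omega(v):=\mathbb E\int_{Z\cap\omega}|\langle v,\mathbf n\rangle|$$
*satisfy*
$$\big|\{v:|v|\le1,\ V_\omega(v)\le1\}\big|\le1/M(\omega).$$
*Moreover, for every infinite cylinder $T$ of radius $r$ and unit direction $e$, one has $\int_{Z\cap T}|\langle e,\mathbf n\rangle|\le C_d\,r^{d-1}k$.*

The randomness in Theorem B is Guth's mollification over a small ball of polynomials.

## B PROOFS

### B.1 PROPOSITION 1

Let $a\ge2$. For a unit vector $v$, put $\Sigma_v:=\mathrm{Id}+(a-1)vv^\top$. Take a finitely supported prior with $\mathbb E vv^\top=\mathrm{Id}/d$. Consider the centered streams with covariances $\Sigma_v$ and $\Sigma_v^{-1}$, and call their informations $I^+$ and $I^-$.

The matrix $\Sigma_w^{-1}\Sigma_v$ has determinant one and fixes a subspace of codimension two. Its spectrum is therefore closed under inversion, so the two streams have the same pairwise spectra.

We also have $\mathbb E\Sigma_v=\alpha\,\mathrm{Id}$ and $\mathbb E\Sigma_v^{-1}=\alpha'\,\mathrm{Id}$ for scalars $\alpha,\alpha'$. Both expected ratios equal $\alpha\alpha'\,\mathrm{Id}\oplus1$. Hence $F$ takes the same value on both streams, and $I^+\le\kappa I^-+C$.

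Since $\alpha'\le1$, the Gaussian maximum-entropy bound gives $I^-\le\frac12\log a$.

For $I^+$, first let $v$ be uniform on the sphere, and write $x=\sqrt{a-1}\,\xi v+z$ with $\xi,z$ standard Gaussian. The density of $\xi v$ is proportional to $|t|^{1-d}e^{-|t|^2/2}$, so its entropy is finite. Thus
$$I^+\ge h(\sqrt{a-1}\,\xi v)-h(x\mid v)\ge\tfrac{d-1}2\log a-C_d .$$
Approximate the uniform law weakly by finitely supported priors invariant under signed permutations of the coordinates. These priors satisfy $\mathbb Evv^\top=\mathrm{Id}/d$. By lower semicontinuity of mutual information, one of them satisfies the same bound with $C_d+1$. Letting $a\to\infty$ gives $\kappa\ge d-1$. ∎

### B.2 LEMMA 1

(1) For a fixed cluster, the best $Q_c$ matches moments, so its embedding is $\mathbb E[\Phi_l\mid c]$. The quadratic terms of the Gaussian divergence then cancel on average. Since $\det\Phi_l=\det\Sigma_l$, what remains is the log-determinant in Definition 1.

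(2) Write $I(l;c)=\min_w\mathbb E\,KL(P_{c\mid l}\|w)$. Then minimize over $P_{c\mid l}$ by the Gibbs variational principle.

(3) We have $I\le I(l;c)+I(x;l\mid c)$ and $I(x;l\mid c)\le\mathbb E\,KL(P_l\|Q_c)$. The second claim follows from (2) and Jensen's inequality.

(4) Cluster again within each value of $c$, and use the chain rule.

(5) These operations change neither $I$ nor the determinants of the ratios in Definition 1. ∎

### B.3 LEMMA 2

Implicit constants depend only on $\eta$ and $\lambda$. Rescale so that the boxes have half-sides $1\ge b\ge\delta$.

Group the boxes by the unit lattice cube containing their center. The unions of the groups have bounded overlap, and restricting $\nu$ does not increase $\Gamma$. It therefore suffices to treat one group, with $U$ intersected with its union. After a translation, all centers lie in the unit ball. In particular, $\|\nu\|\lesssim\Gamma(\nu)$.

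**Step 1: random tubes.** Use coordinates in which a given box is
$$E=[-1,1]\times[-b,b]\times[-\delta,\delta].$$
Draw $(s,t)$ uniformly from $[-3b,3b]\times[-b,b]$. Let $T$ be the $2\delta$-neighborhood of the segment of length $20$ with center $(0,s,0)$ and direction $(1,t,0)$. All these tubes lie in the ball $B$ of radius $20$ about the original origin. Scaling by $1/20$ therefore puts them in the setting of Theorem A.

A point $(q_1,q_2,q_3)\in E$ lies in $T$ whenever $|s+tq_1-q_2|\le\delta$. This event has probability $\delta/(3b)$. Hence
$$\mathbb E|U\cap T|\ge\frac{\delta}{3b}\,\lambda|E|\gtrsim|T| .$$
So for some $\lambda'>0$ depending only on $\lambda$, we have $|U\cap T|\ge\lambda'|T|$ with probability at least $\lambda'$. Call such tubes *good*. Let $\tilde\nu$ be the measure on good tubes obtained by integrating over $\nu$. Then $\|\tilde\nu\|\gtrsim\|\nu\|$.

**Step 2: the tubes do not concentrate.** We claim that
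$$\Gamma(\tilde\nu)\lesssim\log(2/\delta)\,\Gamma(\nu).\tag{1}$$
It suffices to consider convex $W\subset B$ containing a tube, so that $|W|\ge\delta^2$. By John's theorem, $W$ lies in a rectangular box of comparable volume, whose longest side is at least $1$. Thus
$$W\subset\{|f_1|\le w_1\}\cap\{|f_2|\le w_2\},\qquad w_1w_2\lesssim|W|,$$
for affine functions $f_1,f_2$ with orthonormal gradients.

Let $\theta_E:=\mathbb P(T\subset W\mid E)$, and suppose that $\theta_E\ge\theta>0$. If $T\subset W$, then both $(0,s,0)$ and $(1,s+t,0)$ lie in $W$. This confines each of $s$ and $s+t$ to an interval of length $2w_i/|\partial_2f_i|$, where $\partial_2$ is the derivative along the second axis of $E$. Consequently,
$$b\,|\partial_2f_i|\le w_i/\sqrt\theta\qquad(i=1,2).$$
Fix one tube $T\subset W$ drawn from $E$. Each point of $E$ is reached from a point of $T$ by moving at most $5b$ along the second axis. Hence
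$$E\subset B\cap\{|f_1|\le6w_1/\sqrt\theta\}\cap\{|f_2|\le6w_2/\sqrt\theta\}.$$
This convex set does not depend on $E$, and its volume is $\lesssim|W|/\theta$. It follows that $\nu\{\theta_E\ge\theta\}\lesssim\Gamma(\nu)|W|/\theta$. Integrating over $\theta$,
$$\tilde\nu\{T\subset W\}\le\delta^2\|\nu\|+\int_{\delta^2}^1\nu\{\theta_E\ge\theta\}\,d\theta\lesssim\Gamma(\nu)\,|W|\log(2/\delta).$$
This proves (1).

**Step 3: removing the weights.** Choose a maximal essentially distinct family of good tubes. Its size is at most polynomial in $1/\delta$. Assign every good tube to a member $T$ with which it shares more than half its volume. The assigned tube lies in a fixed dilate $CT$ of that member about its center.

By dyadic pigeonholing, there is a subfamily $\mathbb T$ whose members each receive mass in some interval $[w,2w]$, with
$$w\,\#\mathbb T\gtrsim\|\tilde\nu\|/\log(2/\delta).$$
If $T\subset W$ with $W$ convex, then $CT\subset W+C(W-W)$, a convex set of volume $\lesssim|W|$. So $W$ contains $\lesssim\Gamma(\tilde\nu)|W|/w$ members of $\mathbb T$.

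For small $\delta$, Theorem A with $Y(T)=U\cap T$ now gives
$$|U|\gtrsim\delta^{\eta/2}\,\frac{w\,\#\mathbb T}{\Gamma(\tilde\nu)}\gtrsim\frac{\delta^{\eta/2}}{\log^2(2/\delta)}\,\frac{\|\nu\|}{\Gamma(\nu)}\gtrsim\delta^\eta\,\frac{\|\nu\|}{\Gamma(\nu)}.$$
For $\delta$ bounded below, the lemma follows from $|U|\gtrsim1$ and $\Gamma(\nu)\gtrsim\|\nu\|$. ∎

### B.4 LEMMA 3

Constants depend only on $\eta$. Let $\sigma_1^2\ge\sigma_2^2\ge\sigma_3^2$ be the eigenvalues of $\Sigma_l$. Define the *type* of $l$ as $\tau=(k,n_1,n_2,n_3)\in\mathbb Z^4$, where
$$k=\lceil KL(P_l\|P)\rceil,\qquad n_i=\lceil\log\sigma_i\rceil .$$

Fix a type. Let $E_l$ be the box centered at $\mu_l$, aligned with the eigenvectors of $\Sigma_l$, with half-sides $re^{n_i}$. Choose $r=r(\eta)\ge1$ so that $P_l(E_l)\ge1-\eta/4$. These boxes are congruent, with common volume $V$. On $E_l$, the density $p_l$ is within constant factors of $1/V$.

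**A small set meets every box.** Put $f=\log(p_l/p)$. Since $f_-\le p/p_l$, we have $\mathbb E_{P_l}f_+\le k+1$. By Markov's inequality, the event $f\le(1+\eta)(k+1)$ has $P_l$-probability at least $\eta/2$.

The intersection $Y_l$ of this event with $E_l$ has probability at least $\eta/4$, so $|Y_l|\gtrsim V$. On $Y_l$ we have $p\gtrsim e^{-(1+\eta)k}/V$. Since $p$ integrates to one, the union $U$ of the sets $Y_l$ of this type satisfies
$$|U|\lesssim e^{(1+\eta)k}\,V .$$

**One Gaussian serves many states.** Let $\nu$ be any probability measure on the states of this type. Apply Lemma 2, noting that $\delta\ge e^{-2\|n\|_\infty}$. It gives a convex body $W$ with
$$\nu\{E_l\subset W\}\,\frac V{|W|}\gtrsim e^{-(1+\eta)k-2\eta\|n\|_\infty}.$$
Enclose $W$ in an ellipsoid of comparable volume, and let $Q$ be the Gaussian having it as unit Mahalanobis ball. If $E_l\subset W$, this ellipsoid contains $\mu_l$ and the points one standard deviation from $\mu_l$ along each principal axis. The quadratic terms of the divergence are then bounded, so
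$$KL(P_l\|Q)\le\log(|W|/V)+C.$$
Therefore
$$\mathbb E_\nu e^{-KL(P_l\|Q)}\ge e^{-t},\qquad t:=(1+\eta)k+2\eta\|n\|_\infty+C.\tag{2}$$

**Duality.** As $w$ varies, the vectors $\big(\sum_Qw(Q)e^{-KL(P_l\|Q)}\big)_l$, indexed by the states of this type, form a convex set. One of them has all coordinates above $e^{-t}/2$. Otherwise, a separating hyperplane would give a probability measure $\nu$ contradicting (2). By Lemma 1(2), $R_\tau\le t+\log2$.

Comparison with the law proportional to $e^{-\eta\|\tau\|_1}$ on $\mathbb Z^4$ gives $H(\tau)\le\eta\,\mathbb E\|\tau\|_1+C$. We also have $\mathbb Ek\le I+1$ and $\|n\|_\infty\le\frac12\|\log\Sigma_l\|+1$. Lemma 1(4) yields
$$R\le(1+2\eta)I+\tfrac52\eta\,\mathbb E\|\log\Sigma_l\|+C .$$
Replacing $\eta$ by $\eta/3$ completes the proof. ∎

### B.5 LEMMA 4

Given $x$, draw $l'$ from the posterior, independently of $l$. Then $(l',x)$ has the law of $(l,x)$, and $I(l;l')\le I$.

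Let $B:=-\log\int\sqrt{p_lp_{l'}}$. The divergence of the law of $x$ given $(l,l')$ from the density $e^B\sqrt{p_lp_{l'}}$ is nonnegative. Averaging this inequality gives
$$\mathbb EB\le\tfrac12I(x;l'\mid l)+\tfrac12I(x;l\mid l')=I-I(l;l')\le I .$$
Let $\lambda_i$ be the eigenvalues of $\Sigma_{l'}^{-1}\Sigma_l$. The Gaussian formula for $B$ gives
$$B\ge\tfrac14\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i}\ge\tfrac14\big(D(l,l')-\log4\big).$$
Hence $\mathbb ED(l,l')\le4I+2$.

Define $c$ by the kernel $K_l(j)\propto\pi_je^{-\beta D(l,j)}$. By the triangle inequality,
$$\log\frac{K_l(j)}{K_{l'}(j)}\le2\beta D(l,l').$$
The law of $c$ given $x$ is $\mathbb E[K_{l'}\mid x]$. By convexity of the divergence,
$$I(l;c\mid x)\le\mathbb E\,KL(K_l\|K_{l'})\le2\beta(4I+2).$$
The identity $I(l;c)+I(x;l\mid c)=I+I(l;c\mid x)$ proves the first claim.

By the Gibbs principle, $K$ minimizes $\mathbb E\,KL(K_l\|\pi)+\beta\,\mathbb ED(l,c)$ among all kernels. Comparing it with the kernel from $l$ to $l'$ gives
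$$\beta\,\mathbb ED(l,c)\le I+\beta(4I+2).$$
This is the second claim. ∎

### B.6 THEOREM 1

By Lemma 1(5), we may take $d=3$. Fix $0<\beta<1$ and take $c$ from Lemma 4. On the event $c=j$, transform the input by $\Sigma_j^{-1/2}$, so that $\|\log\Sigma_l\|$ becomes $D(l,j)$.

Apply Lemma 3 in each cluster with $\eta=\beta^2$, and then Lemma 1(4). Since $I(x;l\mid c)\le I$,
$$R\le I(l;c)+I(x;l\mid c)+\beta^2I+\beta^2\,\mathbb ED(l,c)+C_\beta\le(1+14\beta)I+C'_\beta .$$
Choose $\beta\le\varepsilon/14$. ∎

### B.7 THEOREM 2

Constants depend only on $d$. Upper Riemann sums of a finite Gaussian mixture converge to one. After dilating the stream, we may therefore assume that $\Sigma_l\succeq\mathrm{Id}$ for all $l$, and that $\sum_\omega\sup_\omega p\le2$, where the sum is over unit lattice cubes.

Choose a union $X$ of $n$ such cubes with $\mathbb P(x\notin X)\log|\mathcal L|\le1$.

**A field of norms.** Put $A:=n^d$. Apply Theorem B to $M(\omega)=\lceil A\sup_\omega p\rceil$ on the cubes of $X$. Since $\sum M\le3A$, the degree is at most $CA^{1/d}$. For $q\in\omega\subset X$, define
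$$\|v\|_q:=A^{-1/d}\max\{|v|,V_\omega(v)\}.$$
Set $\|v\|_q:=0$ for $q\notin X$. For $q\in X$, the unit ball of this norm has volume at most $A/M(\omega)\le1/p(q)$.

The cubes meeting a line lie in a cylinder of radius $\sqrt d$ around it. The cylinder estimate therefore gives, for all $q$ and $v$,
$$\int_{\mathbb R}\|v\|_{q+tv}\,dt\le CA^{-1/d}\big(n+A^{1/d}\big)\le C.\tag{3}$$

**The clustering.** Draw an auxiliary sample $x=\mu_l+\sum_i\xi_iv_i$, where the $v_i$ are the columns of $\Sigma_l^{1/2}$ and $\xi$ is standard Gaussian. Integrating over $\xi_i$ first, (3) gives $\mathbb E\|v_i\|_x\le C$.

Put $s:=\sum_i\|v_i\|_x$. Let $j$ be the least nonnegative integer with
$$2^j\ge s\,(1+\sqrt d+|\xi|).$$
Then $\mathbb Ej\le C$, and hence $H(j)\le C$.

For each cube $\omega\subset X$, John's theorem gives $B_\omega\succ0$ such that
$$\|v\|_q^2\le v^\top B_\omega^{-1}v\le d\,\|v\|_q^2\qquad(q\in\omega).$$
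In particular, $\sqrt{\det B_\omega}\le C/p(q)$. Let $m_\omega$ be the center of $\omega$. Define the clustering as follows.

- If $x\in\omega\subset X$, put $c=(\omega,j)$ and $Q_c=\mathcal N(m_\omega,4^jB_\omega)$.
- If $x\notin X$, put $c=l$ and $Q_c=P_l$.

Since $X$ is bounded, $c$ takes finitely many values. Its cost is
$$I(l;c)\le I+H(c\mid x)\le I+H(j)+1\le I+C .$$

**The distortion.** Suppose that $x\in\omega\subset X$. Because $\Sigma_l\succeq\mathrm{Id}$, we can write $\mu_l-m_\omega=\sum_ia_iv_i$ with $|a|\le|\xi|+\sqrt d$. By the choice of $j$, the quadratic terms in $KL(P_l\|Q_c)$ are at most $d/2$. Thus
$$KL(P_l\|Q_c)\le-\log p(x)-h(P_l)+C(1+j)\le\log\frac{p_l(x)}{p(x)}+\frac{|\xi|^2}2+C(1+j).$$
When $x\notin X$, the divergence is zero. As in B.4, $\mathbb E(\log(p_l/p))_+\le I+1$. Therefore $\mathbb E\,KL(P_l\|Q_c)\le I+C$, and Lemma 1(1) completes the proof. ∎

### B.8 THEOREM 3

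We first record how to pass from a continuous prior to a finite one.

**Lemma 5.** *Let $\theta\mapsto P_\theta$ be a continuous family of nondegenerate Gaussians on $\mathbb R^d$, indexed by a compact metric space, with $\det\Sigma_\theta$ constant. Suppose that some prior satisfies $\mathbb E\,e^{-KL(P_\theta\|Q)}\le\alpha$ for every $Q$. Then some finitely supported prior has $R\ge-\log\alpha-\frac d2\log2$.*

*Proof.* Round $\theta$ to a point $\bar\theta$ of a finite net, fine enough that $\Phi_\theta\preceq2\Phi_{\bar\theta}$. Given $Q$, let $Q'$ have the same mean and twice the covariance. Then
$$KL(P_\theta\|Q')\le KL(P_{\bar\theta}\|Q)+\tfrac d2\log2 .$$
Hence $\mathbb E\,e^{-KL(P_{\bar\theta}\|Q)}\le2^{d/2}\alpha$, and Lemma 1(3) applies. ∎

For each process we bound $I$ under every prior, and we bound $\mathbb E\,e^{-KL}$ under the uniform prior. Lemma 5 then gives the theorem. Note that $\mathbb Egg^\top=\mathrm{Id}$.

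**DGP-Q, information.** The conditional entropy is $h(x\mid l)=-5L+O(1)$. Since $\langle Jg,g\rangle=0$,
$$\langle y,g\rangle-w^2=\rho^2\big(\langle z,g\rangle-\xi^2\big).$$
The change of variables
$$(u,w,y)\longmapsto\Big(u,\ w,\ \frac{\langle y,Jg\rangle}{|g|},\ \frac{\langle y,g\rangle-w^2}{|g|}\Big)$$
preserves volume. The first three new coordinates have bounded second moments. Since $|g|\ge1$, the last has second moment $O(\rho^4)$. Thus $h(x)\le-2L+C$, and $I\le3L+C$.

**DGP-Q, log-spectrum.** Every Gaussian $Q$ has conditionals of the form
$$w\mid u\sim\mathcal N\big(\langle m',g\rangle,\,1/k\big),\qquad y\mid u,w\sim\mathcal N\big(2wm''+Ag,\,K^{-1}\big).$$
Under $P_l$, the two conditional means of $y$ differ by $Fg+2\rho\xi(m-m'')$, where
$$F:=(m-2m'')m^\top+\gamma J-A .$$
Apply the chain rule for the divergence and drop nonnegative terms. This gives
$$e^{-KL(P_l\|Q)}\le C\rho^5\sqrt{k\det K}\,\exp\Big(-\tfrac12\big[k|m-m'|^2+\|K^{1/2}F\|_F^2+\rho^4\operatorname{Tr}K\big]\Big).$$

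Express $m$ and $F$ in an orthonormal basis in which $K=\operatorname{diag}(k_1,k_2)$. The matrix $J$ is unchanged up to sign. The bracket is at least
$$k(m_1-m_1')^2+k_1F_{12}^2+k_2F_{22}^2+\rho^4k_2 .$$
Here $F_{12}$ is $\pm\gamma$ plus a function of $m$, and $F_{22}$ is a monic quadratic in $m_2$ alone.

Integrate over all real $\gamma$, then $m_1$, then $m_2$. The first two integrals are at most $Ck_1^{-1/2}$ and $Ck^{-1/2}$. A monic quadratic has absolute value at most $t$ on a set of length at most $4\sqrt t$, so the third integral is at most $Ck_2^{-1/4}$. Altogether,
$$\mathbb E\,e^{-KL(P_l\|Q)}\le C\rho^5k_2^{1/4}e^{-\rho^4k_2/2}\le C\rho^4 .$$

**DGP-W, information.** The variable $u$ is independent of the state. Given $u$, the vector $g\wedge b$ lies in a subspace of dimension $\binom{2n}n$, and its squared norm is at most $N|g|^2$. The Gaussian maximum-entropy bound gives
$$I\le\tfrac12\tbinom{2n}n\,\mathbb E\log\big(1+N|g|^2/\rho^2\big)\le\tbinom{2n}nL+C .$$

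**DGP-W, log-spectrum.** Define $W_ib:=e_i\wedge b$. Counting indices in the standard bases gives
$$\sum_iW_i^\top W_i=(n+1)\,\mathrm{Id},\qquad\sum_iW_iW_i^\top=(n+1)\,\mathrm{Id}.$$
For $K\succ0$, put $K':=\frac1{n+1}\sum_iW_i^\top KW_i$. Let $(f_s)$ and $(f'_t)$ be orthonormal eigenbases of $K$ and $K'$. The eigenvalues of $K'$ are obtained from those of $K$ by the matrix with entries
$$\frac1{n+1}\sum_i\langle f_s,W_if'_t\rangle^2 .$$
By the two identities above, this matrix is doubly stochastic. Concavity of the logarithm then gives $\det K'\ge\det K$.

Under $Q$, write $y\mid u\sim\mathcal N(Ag,K^{-1})$. The chain rule gives
$$e^{-KL(P_b\|Q)}\le C\rho^N\sqrt{\det K}\,\exp\Big(-\tfrac12\sum_i\big|K^{1/2}(W_ib-Ae_i)\big|^2\Big).$$
The integral of the right-hand side over $b\in\mathbb R^N$ is at most $C\rho^N\sqrt{\det K/\det K'}\le C\rho^N$.

The bounds on $\kappa_d$ follow by letting $\rho\to0$, since $N/\binom{2n}n=2-\frac1{n+1}$. ∎

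### B.9 PROPOSITION 2

Let $Z$ be the set and $Z_\rho$ its $\rho$-neighborhood. Put $L=\log(1/\rho)$, with $\rho$ small. For each unit vector $v$, let $\mu_v$ be the midpoint of a unit segment of $Z$ in direction $v$, and set
$$\Sigma_v:=L^{-2}(vv^\top+\rho^2\,\mathrm{Id}).$$

Under any finite prior, Chebyshev's inequality gives $\mathbb P(x\notin Z_\rho)=O(L^{-2})$. Bound $h(x)$ by the cross-entropy with the equal mixture of the uniform law on $Z_\rho$ and the standard Gaussian. Since $\big|\log|Z_\rho|\big|=O(L)$, this gives $h(x)\le\log|Z_\rho|+O(1)$. Hence
$$I\le\log|Z_\rho|+(d-1)L+O(\log L).$$

Setting all means to zero cannot increase any divergence in Lemma 1(1). It therefore suffices to bound $R$ from below for the centered stream. If $Q$ has precision $K$, then
$$e^{-KL(\mathcal N(0,\Sigma_v)\|Q)}\le C\rho^{d-1}\sqrt{\det(K/L^2)}\;e^{-v^\top Kv/(2L^2)} .$$
The average of the last factor over the unit sphere is at most its average over the unit ball, which is at most $C\det(K/L^2)^{-1/2}$. By Lemma 5, some finite prior has $R\ge(d-1)L-C$.

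For every $\kappa>\kappa_d$, we conclude that
$$(d-1)L\le\kappa\big(\log|Z_\rho|+(d-1)L\big)+O(\log L).$$
The lower Minkowski dimension of $Z$ equals $d+\liminf_{\rho\to0}L^{-1}\log|Z_\rho|$. It is therefore at least $1+(d-1)/\kappa$. Letting $\kappa$ decrease to $\kappa_d$ completes the proof. ∎
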